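# A Sharp Threshold for Grace Periods in the Interval Debt Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Interval Debt Model, banks owe one another debts that must be paid within given time intervals. Deciding whether all debts can be paid punctually in whole euros is NP-complete. We ask what a regulator can achieve by granting extra time instead of extra money. Suppose that every debt falls due at most $\Delta$ steps after it becomes payable, that a punctual schedule exists, and that payments may be $g$ steps late. If $g\ge\Delta-1$, then an integer schedule can be computed online in polynomial time on every network, even if the punctual schedule needs fractional payments. If $g\le\Delta-2$, then an integer schedule need not exist, finding one is NP-hard even on acyclic networks that have a punctual integer schedule, and no online scheduler with finite lookahead always succeeds. The last statement comes from a general simulation of arbitrary debts by short debts that are rolled over on staggered dates. We also show that 2 is the optimal ratio for minimizing the maximum payment delay, both online and (unless P = NP) in polynomial time. Finally, with grace $\Delta-1$ we obtain tight logarithmic guarantees for bailouts, offline with integer payments and online with fractional payments, measured against the optimal bailout without grace.

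## 1 Introduction

A financial authority facing a liquidity problem can inject cash, or it can tolerate late payment. Friedetzky, Kutner, Mertzios, Stewart and Trehan [9] studied the first remedy in their *Interval Debt Model* (IDM), where each debt has an interval in which it must be paid. This paper concerns the second. If a system can meet all its obligations on time, how much lateness must we tolerate in order to find a schedule efficiently, or to find one without knowing the future?

**Financial Networks.** Much of the theory of clearing descends from the static model of Eisenberg and Noe [6], and algorithms for clearing a batch of interbank payments go back at least to [10]. The work closest to ours is [9]. It shows that the existence of a punctual, or *perfect*, schedule can be decided by linear programming when payments may be fractional. With integer payments the problem is NP-complete, already on acyclic networks with three time steps. Its tractable integer cases there are out-trees and instances in which every interval is a single point. All of these results concern exact, offline problems.

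Calafiore, Fracastoro and Proskurnikov [3] let unpaid liabilities carry over to later periods in the Eisenberg–Noe model, and observe that optimal payments can depend on future income. Esteva de la Rosa and Madugula [7] compare, experimentally, day-by-day clearing policies for invoices with issue and due dates. We know of no earlier worst-case bounds on the lateness needed to schedule interval debts.

**Scheduling and Covering.** Our algorithms adapt established techniques. Processing arrivals in batches at the cost of a factor 2 is familiar from Shmoys, Wein and Williamson [12]. Our bailout algorithms follow Wolsey's greedy algorithm for submodular cover [13] and the multiplicative updates used for online covering [1, 2]. One of our gadgets is built on the two-commodity flow reduction of Even, Itai and Shamir [8]. Another extends the use, in [9], of opposite debts that cancel without cash.

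**Contributions.** Let $\Delta$ bound the time from a debt's release to its deadline. We prove that a grace period of $\Delta-1$ is exactly what is needed for each of four purposes (Theorem 1):

- to make a simple solvency test on sets of banks sufficient for integer scheduling;
- to replace fractional payments by integer payments;
- to schedule without knowledge of the future;
- to schedule integer payments in polynomial time, assuming P ≠ NP.

Sufficiency has a short proof by network flows. Most of the work lies in showing that one step less fails, although it nearly doubles the longest interval. We give two constructions. In the first, an unsatisfiable formula delays a single euro by one step in each of $\Delta-1$ gadgets. In the second, any instance without insolvent banks is simulated by one in which a grace period of $\Delta-2$ is of no use.

The threshold persists when the grace period depends on the length of the interval. It also leads to tight bounds for minimizing delays and bailouts. Section 2 sets out the model, Sections 3.1–3.3 contain the lower bounds, Section 3.4 contains the algorithms, and Section 4 lists open problems.

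## 2 The Interval Debt Model with grace periods

### 2.1 An illustrative example

We write $a@[r,d]$ for a debt of €$a$ that must be paid at times between $r$ and $d$, and $a@r$ when $r=d$.

Fix $T\ge3$. Banks $u_1$ and $u_2$ hold €1 each, while $v$ and $w$ hold nothing. Each of $u_1,u_2$ owes $v$ a debt $1@[1,T]$, and $v$ owes $w$ a debt $1@1$. For $i\in\{1,2\}$, the instance $J_i$ has two further debts: $u_i$ owes $w$ a debt $1@(T-1)$, and $w$ owes $u_i$ a debt $1@T$.

All debts of $J_i$ can be paid on time. At time 1, $u_{3-i}$ pays $v$ and $v$ pays $w$. At time $T-1$, $u_i$ pays $w$. At time $T$, $w$ pays $u_i$ and $u_i$ pays $v$. Moreover, $u_i$ must keep its whole euro until time $T-1$. So in *every* punctual schedule, fractional or not, $v$ receives €1 from $u_{3-i}$ and nothing from $u_i$ at time 1.

A scheduler therefore needs to know $i$ at time 1 (compare [3, Example 1]). However, one step of grace removes the difficulty, however large $T$ is, because the two further debts can then cancel at time $T$. We shall see that other instances are far more resistant.

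### 2.2 Formal setting

An *instance* has a set $V$ of $n$ banks, a set $E$ of $m$ debts, and initial cash $c\in\mathbb N^V$. Each debt $e$ is a directed edge from its debtor to its creditor, labelled $a_e@[r_e,d_e]$ with positive integers $a_e$ and $r_e\le d_e$. Parallel edges are allowed. We call $r_e$ the *release time*, $d_e$ the *deadline* and $d_e-r_e$ the *term*. The *lifetime* $T$ is the largest deadline. A *$\Delta$-instance* is one in which every term is at most $\Delta$.

For a vector $y$ and an index set $S$, let $y(S)$ be the sum of the entries indexed by $S$. For $S\subseteq V$, let $\mathrm{in}\,S$ and $\mathrm{out}\,S$ be the sets of debts entering and leaving $S$. If $y\in\mathbb Q^E$ records amounts paid, then the net income of $v$ is $(\partial y)_v=y(\mathrm{in}\{v\})-y(\mathrm{out}\{v\})$. We call $y$ *affordable* if $c+\partial y\ge0$. A bank $v$ is *insolvent* if $c_v+(\partial a)_v<0$.

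The amounts released and the amounts due by time $t$ are

$$U_e(t)=\begin{cases}a_e&\text{if } r_e\le t,\\0&\text{otherwise,}\end{cases}\qquad L_e(t)=\begin{cases}a_e&\text{if } d_e\le t,\\0&\text{otherwise.}\end{cases}$$

### 2.3 Schedules

We record payments cumulatively, so that $x_e(t)$ is the amount paid on $e$ up to and including time $t$.

**Definition 1.** A *schedule* is a non-decreasing sequence $0=x(0)\le x(1)\le\cdots$ of affordable vectors with $x(t)\le U(t)$. It is *$g$-perfect* if every debt $e$ is fully paid by time $d_e+g$, and *perfect* if it is $0$-perfect. Payments are rational in the *Fractional Payments* (FP) variant and integral in the *Partial Payments* (PP) variant.

Thus a $g$-perfect schedule is a perfect schedule, in the sense of [9], for the instance with all deadlines postponed by $g$. As in [9], the payments at one time are simultaneous. Money can be forwarded at once, and a cycle of debts can be paid without cash.

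An *online scheduler* knows $V$ and $c$, learns each debt at its release time, and fixes $x(t)$ at time $t$. A scheduler with *notice* $\lambda$ learns each debt $\lambda$ steps earlier. Schedulers are deterministic unless stated otherwise.

We use Hoffman's circulation theorem [11] in the following form.

**Lemma 1.** *Let $\ell,u\in\mathbb N^E$ with $\ell\le u$, and let $c'\in\mathbb Q_{\ge0}^V$. There is a vector $y$ with $\ell\le y\le u$ and $c'+\partial y\ge0$ if and only if*
$$\ell(\mathrm{out}\,S)-u(\mathrm{in}\,S)\le c'(S)\quad\text{for all }S\subseteq V.$$
*If $c'$ is integral, then $y$ can be chosen integral. One maximum-flow computation finds either $y$ or a most violated inequality.*

To obtain this form, add a node that sends exactly $c'_v$ to each bank $v$ and may receive any non-negative amount from it.

**Definition 2.** The *shortfall* of $S\subseteq V$ at time $t$ is
$$f_t(S)=\sum_{e\in\mathrm{out}\,S}L_e(t)-\sum_{e\in\mathrm{in}\,S}U_e(t)-c(S).$$
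An instance satisfies the *coalition condition* if no shortfall is positive.

A single bank with a positive shortfall is called prefix-insolvent in [9]. By Lemma 1, every instance with a perfect FP schedule satisfies the coalition condition.

### 2.4 Two-term instances

Given $\Delta$, call a debt *sharp* if its term is $0$ and *long* if its term is $\Delta$. A *two-term instance* has only sharp and long debts. Our main constructions are two-term instances, and their correctness does not depend on enforcing the deadlines of long debts.

**Definition 3.** Let $\Delta\ge2$. A schedule for a two-term instance is *lax* if it fully pays every sharp debt at most $\Delta-2$ steps after its deadline, and fully pays every long debt eventually.

Every $g$-perfect schedule with $g\le\Delta-2$ is lax.

### 2.5 Problem definitions

> **$(\Delta,g)$-Scheduling**
>
> *Instance:* a $\Delta$-instance.
>
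> *Yes-instance:* it has a perfect PP schedule.
>
> *No-instance:* it has no $g$-perfect PP schedule.

> **Delay Minimization**
>
> *Instance:* banks, cash and debts with release times but no deadlines, such that no bank is insolvent.
>
> *Task:* find a PP schedule that fully pays each debt $e$ by time $r_e+D$, with the *delay* $D$ as small as possible. The optimum is denoted $D^*$.

> **Bailout with Grace**
>
> *Instance:* a $\Delta$-instance and a grace period $g$.
>
> *Task:* find a bailout $b\ge0$ of small total $b(V)$, and a $g$-perfect schedule for the initial cash $c+b$.

In the last problem, $b$ is integral in the PP variant, and an online scheduler may increase $b$ as time passes. We compare $b(V)$ with $\beta$, the least total of a fractional bailout that permits a perfect FP schedule *without* grace. Table 1 summarizes the results.

| | $g\le\Delta-2$ | $g\ge\Delta-1$ |
|---|---|---|
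| $(\Delta,g)$-Scheduling | NP-hard (Thm 2) | polynomial (Thm 8) |
| Perfect FP implies $g$-perfect PP | no (Thm 2) | yes (Thm 8) |
| Online scheduling | impossible (Thm 4) | polynomial (Thm 8) |
| PP bailout in polynomial time, ratio to $\beta$ | unbounded (Thm 2) | $(1\pm o(1))\ln T$ (Thms 7, 10) |
| FP bailout online, ratio to $\beta$ | unbounded (Thm 4) | $\Theta(\log n)$ (Thms 7, 10) |

*Table 1: Results for fixed $\Delta\ge1$ and $g\ge0$. The lower bounds in the fourth row assume P ≠ NP.*

### 2.6 Discussion of the model

Grace is a resource given to the algorithm and denied to the benchmark. In particular, we do not claim to decide whether an arbitrary instance has a $g$-perfect schedule. Distances between time-stamps now matter, so we do not compress time as is done in [9].

When all debts are for €1, PP coincides with the All-or-Nothing variant of [9], so Theorem 2 applies to that variant too. Our algorithms may pay a larger debt in instalments.

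## 3 Our results

**Theorem 1.** *For integers $\Delta\ge1$ and $g\ge0$, the following are equivalent.*

- *(a) $g\ge\Delta-1$.*
- *(b) Every $\Delta$-instance satisfying the coalition condition has a $g$-perfect PP schedule.*
- *(c) Every $\Delta$-instance with a perfect FP schedule has a $g$-perfect PP schedule.*
- *(d) Some online scheduler with finite notice produces a $g$-perfect FP schedule for every $\Delta$-instance that has a perfect PP schedule.*

*If P ≠ NP, they are also equivalent to the following.*

- *(e) $(\Delta,g)$-Scheduling is solvable in polynomial time.*

Theorem 8 shows that (a) implies all the other statements, and (b) implies (c) by Lemma 1. If (a) fails, then Theorem 2 refutes (c) and (e), and Theorem 4 refutes (d).

### 3.1 Hardness results for $(\Delta,g)$-Scheduling

**Theorem 2.** *Fix $\Delta\ge2$, and consider two-term instances on directed acyclic graphs in which every debt is for €1. It is NP-hard to distinguish those with a perfect PP schedule from those with no lax PP schedule. Moreover, one such instance has a perfect FP schedule and no lax PP schedule.*

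*Proof.* Let $\phi$ be a CNF formula with variables $\xi_1,\dots,\xi_p$ and clauses $C_1,\dots,C_q$. For each $i=0,\dots,\Delta-2$ we build a separate gadget $G_i$, with *early time* $\alpha_i=i+1$ and *late time* $\omega_i=i+1+\Delta$. Note that $\alpha_i<\Delta<\omega_i$. The gadget has the following parts.

- There are banks $y_0,\dots,y_p$. For each $k$, two internally disjoint directed paths lead from $y_{k-1}$ to $y_k$, one for $\xi_k$ and one for $\neg\xi_k$. The path of a literal with $h$ occurrences has $2h+1$ edges, and its $h$ even-numbered edges represent those occurrences.
- There are a *supplier* $s$ holding €$q$ and *clause banks* $z_1,\dots,z_q$. If the edge $(o,o')$ represents an occurrence in $C_j$, we add edges $(s,o)$ and $(o',z_j)$.
- All edges so far are *inner debts*, labelled $1@[\alpha_i,\omega_i]$.
- Each $z_j$ owes a *sink* the debt $1@\alpha_i$.
- For every inner debt, a *reserve* bank owes its debtor a debt $1@\omega_i$. The reserve holds enough cash to pay all of these.

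We join the gadgets by *courier debts* $e_0,\dots,e_{\Delta-1}$, each labelled $1@\Delta$. The debt $e_i$ enters $G_i$ at $y_0$, and $e_{i+1}$ leaves $G_i$ at $y_p$. The debtor of $e_0$ is a new bank holding €1, and the creditor of $e_{\Delta-1}$ is another new bank. No other bank holds cash. The resulting graph is acyclic and has polynomial size.

**Claim 1.** *If $\phi$ is satisfiable, there is a perfect PP schedule. If every clause has at least two literals, there is a perfect FP schedule.*

*Proof.* Fix a satisfying assignment. At time $\alpha_i$, for each clause $C_j$, send €1 from the supplier of $G_i$ through a true occurrence in $C_j$ to $z_j$, and on to the sink. At time $\Delta$, send €1 along all the courier debts, crossing each gadget on the paths of the false literals. At time $\omega_i$, the reserve pays its debts, which funds all remaining inner debts of $G_i$.

For the second statement, route half a euro through each of two occurrences of every clause. Split the courier euro equally between the two paths of every variable. No debt is overpaid, and the reserve funds the remainder as before. ∎

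**Claim 2.** *Consider a lax PP schedule, let $0\le i\le\Delta-2$, and put $\tau=\Delta+i$. If $e_i$ is paid no earlier than $\tau$ and $e_{i+1}$ is paid no later than $\tau$, then $\phi$ is satisfiable.*

*Proof.* Let $W$ consist of the banks of $G_i$ other than its sink and reserve. Initially $W$ holds €$q$. It receives nothing from outside before time $\tau$, since $\omega_i=\tau+1$. By time $\alpha_i+\Delta-2=\tau-1$ it has paid €$q$ to the sink. So at time $\tau-1$ no bank of $W$ has cash, and $e_{i+1}$ is unpaid.

Each $z_j$ has paid the sink by time $\tau-1$. It has therefore been paid by the head $o'$ of some occurrence edge $(o,o')$ of $C_j$. That edge is the only inner debt entering $o'$, so it too has been paid by time $\tau-1$.

The debt $e_{i+1}$ is paid at time $\tau$, and any bank of $W$ that pays at time $\tau$ must also be paid at time $\tau$. Trace these payments backwards from $y_p$. The graph is acyclic and $s$ has no income before $\omega_i$, so the trace leaves $W$ through $e_i$. Hence, for each variable, the whole path of one of its literals is paid at time $\tau$.

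Set those literals to false. An occurrence edge paid by time $\tau-1$ lies on none of their paths, so it belongs to a true literal. Every clause has such an edge. ∎

Suppose that $\phi$ is unsatisfiable and that a lax PP schedule exists. The debt $e_0$ is paid no earlier than $\Delta$. By Claim 2 and induction, $e_i$ is paid no earlier than $\Delta+i$. Then $e_{\Delta-1}$ is at least $\Delta-1$ steps late, a contradiction. Together with Claim 1, this proves NP-hardness.

For the last assertion, take $\phi$ to consist of the four clauses $(\xi_1\vee\xi_2)$, $(\xi_1\vee\neg\xi_2)$, $(\neg\xi_1\vee\xi_2)$ and $(\neg\xi_1\vee\neg\xi_2)$. ∎

The yes-instances above have $\beta=0$. So, for $g\le\Delta-2$, no polynomial-time algorithm for PP Bailout with Grace achieves any finite ratio unless P = NP.

### 3.2 Hardness results for online scheduling

We now show how to make an instance resistant to grace. The building block is a loan that is rolled over every $\Delta$ steps.

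For integers $a,s\ge1$ and $h\ge0$, the *credit line* $\mathrm{line}(p,q,a,s,h)$ consists of the following debts, for $i=1,\dots,h$:

- a long debt $a@[s+(i-1)\Delta,\ s+i\Delta]$ from $p$ to $q$;
- a sharp debt $a@(s+i\Delta)$ from $q$ to $p$.

Its *balance* $N(t)$ is the net amount that these debts have moved from $p$ to $q$ by time $t$.

**Lemma 2.** *Consider $\mathrm{line}(p,q,a,s,h)$.*

*(i) Let $N:\mathbb Z\to[0,a]$ vanish outside $[s,s+h\Delta)$ and satisfy $N(t)\ge N(t-1)$ whenever $t\not\equiv s\pmod\Delta$. Then the debts can be paid within their intervals so that the balance is $N$. The payments are integral if $N$ is.*

*(ii) Let $\Delta\ge2$. In a lax schedule, at every time $t\equiv s-1\pmod\Delta$ we have $N(t-1)\le N(t)\le a$. If also $t\ge s+h\Delta$, then $N(t)\le0$.*

*Proof.* (i) Pay each sharp debt at its deadline. On the long debt with interval $[r,r+\Delta]$, pay $N(r)$ at time $r$, pay $N(t)-N(t-1)$ at each time $r<t<r+\Delta$, and pay $a-N(r+\Delta-1)$ at time $r+\Delta$. At any time $t\in[r,r+\Delta)$, the earlier pairs of debts have cancelled and the current long debt has received $N(t)$.

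(ii) Every sharp debt released by time $t$ was released by $t-\Delta+1$, and so was fully paid by $t-1$. Thus nothing moves from $q$ to $p$ at time $t$. The number of released long debts exceeds the number of released sharp debts by at most one, and the two numbers are equal if $t\ge s+h\Delta$. ∎

So a credit line stops money from moving backwards at one time in every $\Delta$. We shall put $\Delta$ lines in series with staggered dates. If no bank holds cash, then all the lines must move together, and at every time one of them prevents backward movement.

**Theorem 3.** *Let $\Delta\ge2$, and let $I$ be an instance with lifetime $T$, arbitrary terms and no insolvent bank. In time polynomial in $\Delta$, $T$ and the size of $I$, we can construct a two-term instance $I'$ with no cash such that, in each of the FP and PP variants:*

- *(i) if $I$ has a perfect schedule, then so does $I'$;*
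- *(ii) every lax schedule of $I'$ yields a perfect schedule $x$ of $I$, in which $x(t)$ is determined by the payments made in $I'$ before time $(t+1)\Delta$.*

*Proof.* We keep the banks of $I$ and remove their cash and debts. Each debt $e=a@[r,d]$ from $u$ to $v$ is replaced by a *chain* $u=w_0,w_1,\dots,w_{\Delta+1}=v$ with $\Delta$ new banks. The debts between $w_j$ and $w_{j+1}$ form *link $j$*.

- For $0\le j<\Delta$, link $j$ consists of $\mathrm{line}(w_j,w_{j+1},a,r\Delta-j,d-r+1)$ and a debt $a@((d+1)\Delta-j)$ from $w_j$ to $w_{j+1}$.
- Link $\Delta$ consists of a debt $a@(r\Delta)$ from $w_\Delta$ to $v$ and $\mathrm{line}(v,w_\Delta,a,r\Delta,d-r)$.

Cash is simulated by accounts at one further bank $z$. Let $M=1+c(V)$, and let $c'$ be the cash vector of $I$ once all debts are paid. No bank is insolvent, so $0\le c'_v<M$. The *account* of a bank $v$ of $I$ consists of:

- a debt $(M-c_v)@\Delta$ from $v$ to $z$;
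- $\mathrm{line}(z,v,M,\Delta,T)$;
- a debt $(M-c'_v)@((T+1)\Delta)$ from $z$ to $v$.

**Claim 3.** *Statement (i) holds.*

*Proof.* Let $x$ be a perfect schedule of $I$, and put $X(t)=x(\lfloor t/\Delta\rfloor)$. Pay each sharp debt at its deadline, and use Lemma 2(i) to realize the following balances on the chain of $e=a@[r,d]$.

On link $j<\Delta$, the balance is $X_e(t)$ for $t<(d+1)\Delta-j$, and $0$ afterwards. It decreases only when the line ends. At that moment $X_e=a$, and the additional sharp debt is paid.

On link $\Delta$, the balance is $0$ before $r\Delta$, and $a-X_e(t)$ afterwards. It changes only at multiples of $\Delta$, and vanishes from time $d\Delta$.

In both cases, the net amount moved forwards over the link by time $t$ is $X_e(t)$.

On the account of $v$, the balance is $M-c_v-(\partial X(t))_v$ for $\Delta\le t<(T+1)\Delta$, and $0$ otherwise. It lies in $[0,M]$, because $v$ always holds between $0$ and $c(V)$ in $I$. It changes only at multiples of $\Delta$. At every time $t$, the net amount that $v$ has paid to $z$ is therefore $(\partial X(t))_v$, which is its net income from the chains. These amounts sum to zero over $v$. So every bank of $I'$ always holds exactly €0, and the schedule is perfect. ∎

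**Claim 4.** *Statement (ii) holds.*

*Proof.* Take a lax schedule of $I'$. Cash holdings are non-negative and sum to zero, so they are always zero. Hence all links of the chain of $e=a@[r,d]$ have moved the same net amount $X_e(t)$ forwards by time $t$. This function has three properties.

First, $X_e$ is non-decreasing. Given $t$, choose $j\in\{0,\dots,\Delta-1\}$ with $t\equiv-j-1\pmod\Delta$. By Lemma 2(ii), the balance of the line in link $j$ does not decrease at time $t$. The only other debt of that link points forwards.

Second, $X_e(t)=0$ for $t<r\Delta$, since link $\Delta$ has no released debt. Once all debts are paid, $X_e=a$. Hence $0\le X_e\le a$ throughout.

Third, $X_e((d+1)\Delta-1)=a$. By that time the forward sharp debt of link $\Delta$ has been paid, and its backward line has balance at most $0$ by Lemma 2(ii).

Define $x(t)=X((t+1)\Delta-1)$. The three properties show that $x$ is non-decreasing and that $L(t)\le x(t)\le U(t)$.

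It remains to check that $x(t)$ is affordable for $1\le t\le T$. At time $(t+1)\Delta-1$, the first debt of the account of $v$ has been paid, and the debt $(M-c'_v)@((T+1)\Delta)$ has not been released. By Lemma 2(ii), the line of the account has balance $N\le M$. Since $v$ holds €0,
$$(\partial x(t))_v=M-c_v-N\ge-c_v.$$
So $x$ is a perfect schedule of $I$. ∎

Both translations preserve integrality, which completes the proof. ∎

**Theorem 4.** *For all $\Delta\ge2$ and $\lambda\ge0$, there are two two-term instances, each with a perfect PP schedule, such that no online scheduler with notice $\lambda$ produces a lax FP schedule for both. A randomized scheduler fails on one of them with probability at least $1/2$.*

*Moreover, for $g\le\Delta-2$, no fixed bailout budget lets a scheduler with notice $\lambda$ produce $g$-perfect FP schedules for all $\Delta$-instances that have a perfect PP schedule.*

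*Proof.* Apply Theorem 3 to the instances $J_1,J_2$ of Section 2.1, with $T=\lambda+4$. The resulting instances $J'_1,J'_2$ have perfect PP schedules, and we give their banks the same names. Their accounts are identical. They differ only in the chains of the two further debts, and all debts in those chains are released after time $(T-2)\Delta\ge2\Delta+\lambda$.

A scheduler with notice $\lambda$ therefore makes the same payments in both instances before time $2\Delta$. If both of its schedules were lax, Claim 4 would give perfect schedules of $J_1$ and $J_2$ in which $u_1$ pays $v$ the same amount at time 1. But that amount is $0$ in $J_1$ and $1$ in $J_2$. The randomized statement follows by fixing the random choices.

For the last statement, consider pairs of bailouts and $g$-perfect FP schedules for $J'_1$ and $J'_2$ whose payments agree before time $2\Delta$. Minimizing the sum of the two bailouts is a feasible linear program. Its optimum $\mu$ is attained, so $\mu>0$ by the argument above. Multiplying all debts by an integer $K$ preserves the existence of perfect PP schedules and multiplies the optimum by $K$. The scheduler then spends at least $K\mu/2$ on one of the two instances. ∎

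One might hope to do better by giving short debts little grace and long debts a great deal. This does not help.

**Theorem 5.** *Let $\Lambda$ be a finite set of permitted terms with maximum $\Delta\ge1$, and give each debt of term $\ell$ a grace period $g(\ell)$. Theorem 1 holds for the instances whose terms lie in $\Lambda$, with (a) replaced by $\min_{\ell\in\Lambda}g(\ell)\ge\Delta-1$.*

*Proof.* Sufficiency again follows from Theorem 8. Suppose that $g(\ell)\le\Delta-2$ for some $\ell\in\Lambda$. Take a two-term instance and add $\Delta$ to all its time-stamps. Replace each sharp debt $a@t$ from $u$ to $v$ by a debt $a@[t,t+\ell]$ from $u$ to a new cashless bank, and a debt $a@[t-\ell,t]$ from that bank to $v$. All terms now lie in $\Lambda$, and acyclicity is preserved.

A perfect schedule carries over by paying both new debts at time $t$. Conversely, take a schedule that respects the grace periods. The amount paid on the second new debt never exceeds the amount paid on the first. So the second is paid entirely within $[t,t+\Delta-2]$. Let $u$ make those payments directly to $v$ instead. This can only increase the cash held by $u$, and it gives a lax schedule of the two-term instance.

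Theorems 2 and 4 therefore apply. In the latter, the earlier release times amount to $\ell$ further steps of notice. ∎

### 3.3 Hardness results for delays and bailouts

**Theorem 6.** *Fix $\Delta\ge2$. In Delay Minimization, it is NP-hard to distinguish $D^*\le\Delta$ from $D^*\ge2\Delta-1$, even on directed acyclic graphs. No online scheduler with finite notice achieves delay at most $2\Delta-2$ on all instances with $D^*\le\Delta$. Hence no constant ratio below 2 is achievable online or, unless P = NP, in polynomial time.*

*Proof.* Apply the replacement in the proof of Theorem 5, with $\Lambda=\{\Delta\}$ and $g(\Delta)=\Delta-2$, to the instances of Theorems 2 and 4. Every term is now exactly $\Delta$. So a schedule is perfect precisely when its delay is at most $\Delta$, and $(\Delta-2)$-perfect precisely when its delay is at most $2\Delta-2$. For the last assertion, let $\Delta$ grow. ∎

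Deciding where to place a bailout remains hard under every fixed grace period. Write $H_k=1+\frac12+\dots+\frac1k$.

**Theorem 7.** *Fix any $\Delta\ge1$, $g\ge0$ and $0<\varepsilon<1$, and consider Bailout with Grace.*

- *(i) Unless P = NP, no polynomial-time algorithm for the PP variant achieves $b(V)\le(1-\varepsilon)(\ln T)\beta$ on all $\Delta$-instances of sufficiently large lifetime.*
- *(ii) For every $p\ge1$, every online scheduler for the FP variant spends at least $H_p$ on some $\Delta$-instance with $2p+1$ banks and $\beta\le1$.*

*Proof.* Let $S_1,\dots,S_K$ be non-empty subsets of a set $W$. The banks are the elements of $W$, together with $z_1,\dots,z_K$ and $w$. None holds cash. Put $h=g+1$ and $s_k=k(h\Delta+g+1)$. *Period $k$* has the following debts:

- $1@s_k$ from $z_k$ to $w$, and $1@(s_k+h\Delta)$ from $w$ to $z_k$;
- $\mathrm{line}(v,z_k,1,s_k,h)$ for each $v\in S_k$.

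If $B\subseteq W$ meets every $S_k$, then $\beta\le|B|$. Indeed, give €1 to each member of $B$. By Lemma 2(i), a member of $B\cap S_k$ can lend its euro to $z_k$ throughout $[s_k,s_k+h\Delta)$, while the other lines keep balance $0$.

Conversely, consider a $g$-perfect schedule at time $s_k+g$. The debts of earlier periods are fully paid and have no net effect on any bank. The debts of later periods are unreleased. The bank $z_k$ has paid $w$ and has not been repaid. So the bailout given by this time satisfies
$$b(S_k)+b_{z_k}\ge1.\tag{1}$$

(i) An integral bailout gives a set of size at most $b(V)$ that meets every $S_k$: take the funded banks of $W$, and one member of $S_k$ for each funded $z_k$. Since $T=\Theta(K)$, the supposed algorithm would approximate the smallest such set within $(1-\varepsilon/2)\ln K$ for large $K$. This is Set Cover with $K$ elements, for which that ratio is NP-hard to achieve [4, 5].

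(ii) Let $|W|=K=p$ and $S_1=W$. Let $v_k$ be a member of $S_k$ with the largest bailout at time $s_k+g$, and put $S_{k+1}=S_k\setminus\{v_k\}$. By (1), $b_{v_k}+b_{z_k}\ge1/|S_k|$. Summing over $k$ gives a total of at least $H_p$. On the other hand, $v_p$ lies in every $S_k$, so $\beta\le1$. ∎

### 3.4 Polynomial-time algorithms

**Theorem 8.** *Let $\Delta\ge1$. There is an online scheduler that produces a $(\Delta-1)$-perfect PP schedule for every $\Delta$-instance satisfying the coalition condition. It uses at most $m$ maximum-flow computations.*

*Proof.* Call the times $\Delta\lceil d_e/\Delta\rceil$, for $e\in E$, *checkpoints*. At each checkpoint $t$, use Lemma 1 to choose any integral affordable vector $x(t)$ with $L(t)\le x(t)\le U(t)$. Make no payments at other times. Recognizing a checkpoint and choosing $x(t)$ require only the debts released so far.

If $t<t'$ are checkpoints, then $t'\ge t+\Delta$, and so
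$$x(t)\le U(t)\le L(t')\le x(t').$$
Thus the independently chosen vectors form a schedule. Each debt $e$ is fully paid by the checkpoint $\Delta\lceil d_e/\Delta\rceil\le d_e+\Delta-1$. ∎

For $g\ge\Delta-1$, this solves $(\Delta,g)$-Scheduling: answer yes exactly when every checkpoint succeeds. The case $\Delta=1$ needs no grace, so the existence of a perfect PP schedule is decidable in polynomial time on every network when all terms are at most 1.

For Delay Minimization, the right spacing of checkpoints is not known in advance, so we choose them adaptively.

**Theorem 9.** *There is a polynomial-time online scheduler for Delay Minimization whose delay is at most $\max\{0,2D^*-1\}$.*

*Proof.* Let $\rho$ denote the time of the latest *settlement*, regarding time $0$ as a settlement. At each release time $t$, the scheduler proceeds as follows.

1. If $U(t)$ is affordable, it settles with $x(t)=U(t)$.
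2. Otherwise, it uses Lemma 1 to look for an integral affordable $y$ with $U(\rho)\le y\le U(t)$. If one exists, it settles with $x(t)=y$.

No other payments are made. This is a schedule, because $x(\rho)\le U(\rho)$. If $D^*=0$, then step 1 always applies and the delay is $0$. So assume $D^*\ge1$.

Let $\rho$ be any settlement time and let $t\ge\rho+D^*$. At time $t$, an optimal schedule is an affordable vector between $U(\rho)$ and $U(t)$. There are two cases.

- Some debt is released in $(\rho,t]$. The last release time $t'$ in this range has $U(t')=U(t)$. So the scheduler settles at $t'$, unless it has already settled again since $\rho$.
- No debt is released in $(\rho,t]$. Then $U(\rho)=U(t)$ is affordable, and it was paid in full at time $\rho$.

Now take a debt released at $r$, and let $\rho$ be the last settlement before $r$. The first case, with $t=r+D^*-1$, gives a settlement $\rho'\in[r,r+D^*-1]$. Apply the two cases to $\rho'$, with $t=\rho'+D^*$. Either way, all of $U(\rho')$ is paid by time $\rho'+D^*\le r+2D^*-1$. ∎

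Finally, we match the bounds of Theorem 7.

**Theorem 10.** *Consider Bailout with Grace for $\Delta\ge1$ and $g\ge\Delta-1$.*

- *(i) In the PP variant, a polynomial-time algorithm achieves $b(V)\le H_k\beta$, where $k\le\min\{m,T\}$ is the number of checkpoints.*
- *(ii) In the FP variant, a polynomial-time online scheduler achieves $b(V)\le(8+4\log_2n)\beta$. The same holds in the PP variant with at most $n$ further euros.*

*Proof.* By the proof of Theorem 8, it suffices that at each checkpoint $t$ the bailout given so far satisfies
$$b(S)\ge f_t(S)\quad\text{for all }S\subseteq V.\tag{2}$$
Let $b^*$ be a fractional bailout of total $\beta$ that permits a perfect FP schedule. By Lemma 1, $b^*$ satisfies (2) at all times.

(i) Compute $b^*$ with the linear program of [9, Section 3.4]. Put $y=b^*-\lfloor b^*\rfloor$ and $Y=y(V)<n$. We start from $b=\lfloor b^*\rfloor$ and add one euro at a time. For each checkpoint $t$, define
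$$\delta_t=\max_{S\subseteq V}\bigl(f_t(S)-b(S)\bigr),$$
and let $\Phi=\sum_t\delta_t$. Each $\delta_t$ is a non-negative integer, computable by Lemma 1. While $\Phi>0$, give a euro to the bank that decreases $\Phi$ the most.

The function $f_t(S)-b(S)$ is a modular function minus the cut function $\sum_{e\in\mathrm{in}\,S}(U_e(t)-L_e(t))$. It is therefore supermodular, and its maximizers are closed under intersection. Let $S_t$ be the least maximizer. A euro given to $v$ decreases $\delta_t$ by 1 if $v\in S_t$, and leaves it unchanged otherwise.

Since $b\ge\lfloor b^*\rfloor$, we have
$$y(S_t)\ge b^*(S_t)-b(S_t)\ge\delta_t.$$
Summing over $t$ gives $\Phi\le\sum_v y_v\,|\{t:v\in S_t\}|\le kY$. Hence the best bank decreases $\Phi$ by at least $\lceil\Phi/Y\rceil$. If $Y=0$, there are no steps. Otherwise the number of steps is at most
$$\int_0^{kY}\frac{d\varphi}{\lceil\varphi/Y\rceil}=H_kY.$$
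The total bailout is at most $\beta-Y+H_kY\le H_k\beta$.

(ii) Start from $b=0$. At a checkpoint $t$, while some set $S$ has $F:=f_t(S)>b(S)$, replace $b_v$ by $\max\{2b_v,F/n\}$ for every $v\in S$.

In such an update, $1\le F\le b^*(S)\le\beta$, and each old value $b_v$ is less than $F$. So the successive new values of a given $b_v$ lie in $[1/n,2\beta]$, and each is at least twice the preceding one. In particular, the number of updates is polynomial.

An update costs at most
$$b(S)+F\le2F\le\sum_{v\in S}2\min\{b_v^*,F\}.$$
Charge $2\min\{b^*_v,F\}$ to each $v\in S$, and note that $F$ is at most $n$ times the new value of $b_v$.

Fix a bank $v$. The updates whose new value is at most $\beta/n^2$ charge it at most $4\beta/n$ in total, by a geometric sum. There are at most $2+2\log_2n$ other updates of $b_v$, and each charges it at most $2b_v^*$. Summing over $v$ gives $(8+4\log_2n)\beta$.

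For the PP variant, maintain the same vector $b$ and give each bank $\lceil b_v\rceil$. ∎

## 4 Conclusion and open problems

When terms are at most $\Delta$, a grace period of $\Delta-1$ removes three obstacles to payment scheduling together: indivisible money, computational hardness and ignorance of the future. With one step less, all three remain. In the worst case, then, no scheduler can promise less lateness than one that settles every $\Delta$ steps.

The number of banks in Theorems 2 and 4 grows with $\Delta$. With a fixed number $n$ of banks, is a grace period of $(1-\varepsilon_n)\Delta$ enough for large $\Delta$? Theorem 4 also relies on cycles of debts, and we do not know the online threshold for acyclic networks.

Below the threshold, a regulator may combine time with money. It would be useful to know the worst-case bailout needed to turn a perfect FP schedule into a $g$-perfect PP schedule, as a function of $n$, $\Delta$ and $g$. The approximability of average delay, in place of maximum delay, is another natural question.
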